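# Learning Rates Cannot Be Unified: A Sharp Three-Rate Law for Nonconvex Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop penalty methods for federated bilevel optimization update an upper-level variable $x$ and two copies $y,z$ of the lower-level variable. Zhang, Yu, Lu and Gao recently used double smoothing to give all three variables learning rates of the same order under a Polyak–Łojasiewicz (PL) condition. We determine how far such a unification can go. Every finite-memory linear update rule, including smoothing and momentum, has an *effective* learning rate. We prove that convergence requires the effective rates to satisfy
$$a_x\lesssim a_z/\kappa\qquad\text{and}\qquad a_x\min\{a_y,a_z\}\lesssim a_z^2/\kappa^2,$$
where $\kappa$ is the condition number. If either inequality fails, the method climbs the hyper-objective forever on a noiseless instance with identical clients. Conversely, warm-started gradient descent-ascent converges throughout this region without smoothing, and we determine its iteration complexity there up to absolute constants. The obstruction is specific to the PL setting: under strong convexity, one common learning rate suffices.

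## 1 Introduction

Federated bilevel optimization models tasks such as hyperparameter tuning on data held by $K$ clients. Writing $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$, the problem is
$$\min_x\ \Phi(x):=\min\{f(x,y):\ y\in\arg\min g(x,\cdot)\}.\tag{1.1}$$
Fully first-order methods choose a penalty $\rho>0$ and apply descent-ascent to
$$\min_{x,y}\max_z\ f_\rho(x,y,z):=f(x,y)+\tfrac1\rho\big(g(x,y)-g(x,z)\big).\tag{1.2}$$

This leaves three learning rates to tune. FedSVRBGD-FO [2] assumes a strongly convex lower level and makes $x$ slower than $y$ and $z$ by a factor $\kappa^2$. FedDS-BVRFO [1] assumes only a PL condition and attaches a proximal anchor to each variable. Its three nominal learning rates have the same order, but two of its anchors move at relative rate $1/\kappa$. Both prescriptions are only sufficient conditions, which leads to the following question.

**Which triples of learning rates are compatible with convergence under the PL condition, and can smoothing or momentum enlarge this set?**

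Lower bounds for general minimax problems do not answer it. The same function $g$ appears in (1.2) with both signs, so the tracking errors of $y$ and $z$ can cancel. Under strong convexity they do, and no separation is needed (Proposition 4.7). A counterexample must make two copies behave differently on one function.

**Table 1.** Conditions on effective learning rates. SC means strongly convex, and $S$ is defined in (1.3). The first two rows allow stochastic gradients, while the last two use exact gradients.

| Result | Lower level | $a_x:a_y:a_z$ | Status |
|---|---|---|---|
| FedSVRBGD-FO [2] | SC | $\kappa^{-2}:1:1$ | sufficient |
| FedDS-BVRFO [1] | PL | $\kappa^{-1}:\kappa^{-1}:1$ | sufficient, with smoothing |
| Theorem 4.4 | PL | $S\lesssim1$ | necessary for every linear method |
| Theorem 4.5 | PL | $S\lesssim1$ | sufficient from a warm start, without smoothing |
| Proposition 4.7 | SC | $1:1:1$ | sufficient |

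Our answer is expressed through two quantities:
$$S=\frac{\kappa a_x}{a_z}+\frac{\kappa^2a_x\underline a}{a_z^2},\qquad \Lambda=\frac1{a_x}+\frac{\kappa^2}{a_y}+\frac{\kappa^2}{a_z},\qquad\text{where }\underline a=\min\{a_y,a_z\}.\tag{1.3}$$
Our contributions are the following.

- **Lower bounds.** A linear method whose $S$ exceeds an absolute constant diverges, both from a warm start and from a start with $y_0=z_0$. Every linear method needs $\Omega(\Lambda\Delta/(\rho\epsilon^2))$ iterations to reach hypergradient norm $\epsilon$, where $\Delta$ is the initial gap.
- **Matching upper bound.** When $S$ is below an absolute constant, warm-started plain descent-ascent needs $O(\Lambda\Delta/(\rho\epsilon^2))$ iterations. The ratios of [1] and [2] are the two ends of one optimal curve, $a_xa_y\asymp a_z^2/\kappa^2$. Moving from the end used in [2] to the end used in [1] costs a factor $\kappa$ in hypergradient complexity.

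## 2 Related Work

### 2.1 Federated and Stochastic Bilevel Optimization

The penalty approach was analyzed under strong convexity in [3] and under PL-type conditions in [4, 5]. Federated versions include [1, 2]. Oracle lower bounds for strongly convex lower levels appear in [6, 7, 8]. They count queries and place no restriction on learning rates.

Our lower bounds concern a class of single-loop algorithms. They do not apply to double-loop methods such as the one in [5]. Proposition 4.7 is included for contrast and uses a standard tracking argument [9]. The difference $y-z$ was exploited in [10], and a $\kappa^{-4}$ outer step for a single-loop finite-difference method appears in [11].

### 2.2 Smoothing and Time-Scale Separation

Smoothed descent-ascent was developed in [12, 13], and its doubly smoothed form in [14]. The closest lower bounds concern plain descent-ascent with two blocks. Li et al. [15] show that a ratio of order $\kappa$ is necessary and sufficient for local convergence in the strongly concave case. Ha [16] shows that a ratio of order $\kappa^2$ is necessary for general nonconvex-PL games. Our upper bound is compatible with [16] because it assumes a warm start and Lipschitz Hessians. We know of no earlier necessary condition coupling the three rates in (1.2).

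Several of our tools have precedents. Viewing algorithms as linear systems follows [19], and fitting a function to a prescribed trajectory is used in [20]. Our Lyapunov function has the form of the Brayton–Moser potential [17]; see [18] for descent-ascent dynamics. Lemma D.1 quantifies the Morse–Bott structure of PL functions [21].

## 3 Method

### 3.1 Linear Methods and Effective Learning Rates

Let $F=\rho f_\rho$. At the iterate $(x_t,y_t,z_t)$, put
$$G_t=(G^x_t,G^y_t,G^z_t)=(\nabla_xF,\ \nabla_yF,\ -\nabla_zF).$$

**Definition 3.1.** A *linear method* assigns to each block $b\in\{x,y,z\}$ a ratio $K_b=P_b/Q_b$ of real polynomials. Its iterates are defined by the identity of formal power series
$$\sum_{t\ge0}(b_{t+1}-b_t)\zeta^t=-K_b(\zeta)\sum_{t\ge0}G^b_t\zeta^t.\tag{3.1}$$
We require that:

1. $Q_b$ has no zero in $|\zeta|\le1$;
2. $K_b(0)\ne0$ and $K_b(1)>0$;
3. the rules for $y$ and $z$ converge to the minimizer of every scalar quadratic with curvature in $[1/\kappa,1]$.

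The *effective learning rate* of block $b$ is $a_b=K_b(1)$.

Thus $a_b$ is the total displacement eventually caused by one unit of gradient. *Plain descent-ascent* is the case $K_b\equiv a_b$. Heavy-ball momentum with step $A$ and coefficient $\beta$ has $a_b=A/(1-\beta)$.

**Lemma 3.2.** Let $\gamma\ge0$, $0<A(1+\gamma)\le1$ and $0<\beta\le1$. The smoothed rule
$$b_{t+1}=b_t-A\big(G^b_t+\gamma(b_t-p_t)\big),\qquad p_{t+1}=p_t+\beta(b_{t+1}-p_t),\qquad p_0=b_0\tag{3.2}$$
satisfies Definition 3.1, with $1/a_b=1/A+\gamma(1-\beta)/\beta$.

With identical noiseless clients, the variance-reduced estimators of FedDS-BVRFO are exact and averaging changes nothing. Each block then follows (3.2), for any number of clients and any communication period $\tau$. The parameters of [1] have $A\asymp\alpha_x\eta$ and $\gamma\asymp1$ in all blocks. They have $\beta\asymp\alpha_x\eta/\kappa$ for $x,y$ and $\beta\asymp\alpha_x\eta$ for $z$. Hence
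$$a_x=a_y\asymp a_z/\kappa,\qquad a_z\asymp\alpha_x\eta .$$

### 3.2 The Hard Instance

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-2,2]$, $\chi=0$ outside $(-5,5)$, and $|\chi'|\le1/2$. Let $x\in\mathbb R$ and $y=(s,u,v,w)\in\mathbb R\times\mathbb C\times\mathbb R\times\mathbb R\cong\mathbb R^5$. For a small absolute constant $c_0$, take
$$k=c_0\kappa/72\ge2,\qquad j\in[0,k-1],\qquad m=1+j,\qquad R=\sqrt{k/m},\qquad\nu\in[1,2].$$
Define
$$g_0(x,y)=c_0\Big[\frac{s^2-2jxs}{2m}+\frac{|\Xi|^2}{2k}+\frac{\nu w^2}2\Big],\qquad \Xi=u-R\,\chi(v)\,\chi\Big(\frac{|u|}{2R}\Big)\big(e^{i(x+s)}-1\big).\tag{3.3}$$
At a minimizer $s=jx$. The coordinate $v$ is a switch: as $x$ moves, the optimal $u$ travels around a circle if $v=0$ and stays at $0$ if $|v|\ge6$. The coordinate $w$ serves as a clock.

The upper-level function is $\phi(x)$, where
$$\phi'(x)=2\epsilon\ \text{ for }x\ge-\tfrac{\Delta}{4\epsilon},\qquad \phi'(x)=2\epsilon\,\chi\big(x+\tfrac\Delta{4\epsilon}\big)\ \text{ otherwise}.\tag{3.4}$$
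Our instances are small perturbations of $(\phi,g_0)$ with the same lower-level minimizers.

## 4 Theoretical Analysis

### 4.1 Assumptions

We normalize the smoothness constants to $1$, write $\mu=1/\kappa\le1$, and take $\rho\in(0,1]$.

**Assumption 4.1.** The gradients and Hessians of $f$ and $g$ are $1$-Lipschitz, and $\|\nabla_yf\|\le1$.

**Assumption 4.2.** For every $x$, both $g(x,\cdot)$ and $h(x,\cdot)=\rho f(x,\cdot)+g(x,\cdot)$ are $\mu$-PL. Here $L$ is $\mu$-PL if $\|\nabla L\|^2\ge2\mu(L-\inf L)$.

Identical noiseless clients holding such a pair satisfy all the assumptions of [1].

**Definition 4.3.** Let $g^*(x)$ and $h^*(x)$ be the minimum values over $y$, and let $\Phi_\rho=(h^*-g^*)/\rho$. An *instance* is a pair $(f,g)$ satisfying both assumptions, together with a start such that $\Phi_\rho(x_0)-\inf\Phi_\rho\le\Delta$. The start is *warm* if $\kappa(1+a_y/a_z)\|G_0\|^2\le\rho\Delta$.

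If Assumption 4.2 holds for all penalties up to $\rho$, then $\|\nabla\Phi_\rho-\nabla\Phi\|=O(\rho\kappa^3)$ [5]. This explains the choice $\rho\asymp\epsilon/\kappa^3$ in [1].

We use two standard facts.

- A $\mu$-PL function $L$ with Lipschitz gradient has minimizers. The distance $d$ to them satisfies $\frac\mu2d^2\le L-\inf L$ and $\mu d\le\|\nabla L\|$ [22].
- We have $\nabla g^*(x)=\nabla_xg(x,\bar z)$ for every minimizer $\bar z$ of $g(x,\cdot)$, and likewise for $h^*$ [23, Lemma A.5].

Applying them at the minimizers nearest to $y_t$ and $z_t$ gives
$$\rho\|\nabla\Phi_\rho(x_t)\|\le\|G^x_t\|+2\kappa\|G^y_t\|+\kappa\|G^z_t\|\le3\kappa\|G_t\|.\tag{4.1}$$

### 4.2 Convergence Region and Rate

**Theorem 4.4 (Lower bounds).** There are absolute constants $c,C_*,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every linear method there are $\theta_0,M>0$ such that, whenever $0<\epsilon\le c\min\{1,\Delta\}$ and $\rho\epsilon\le\theta_0$:

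- **(a)** If $S>C_*$, there is an instance on which $\nabla\Phi(x_t)=2\epsilon$ for all $t\ge0$ and $\Phi(x_t)\to+\infty$.
- **(b)** If $S>C_*$, the same happens on an instance with $y_0=z_0$.
- **(c)** For any $S$, there is an instance on which $\nabla\Phi(x_t)=2\epsilon$ for all $t\le c\Lambda\Delta/(\rho\epsilon^2)$.
- **(d)** For any $S$, if $3\kappa\epsilon\le c\min\{1,\Delta\}$, there is an instance on which $\|\nabla f_\rho(x_t,y_t,z_t)\|\ge2\epsilon$ for all $t\le c\kappa\Delta/(a_z\rho\epsilon^2)$.

These instances have dimension $1+5$, satisfy Assumption 4.2 for every penalty in $(0,1]$, and have $\Phi_\rho=\Phi$. In (a), (c) and (d), $\|G_0\|\le M\sqrt{\rho\epsilon}$, so the start is warm for small $\epsilon$.

**Theorem 4.5 (Upper bound).** Suppose that $S\le2^{-12}$, $a_y,a_z\le1/16$ and $\rho\Delta\le2^{-12}\kappa^{-3}$. On every instance with a warm start, plain descent-ascent satisfies
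$$\sum_{t\ge0}\sum_ba_b\|G^b_t\|^2\le12\rho\Delta,\qquad \frac1T\sum_{t<T}\|\nabla\Phi_\rho(x_t)\|^2\le\frac{48\Lambda\Delta}{\rho T}.$$

With exact local gradients, each iteration is one communication round, and no heterogeneity bound is needed.

**Corollary 4.6 (Price of unification).** Let $\kappa\ge\kappa_0$ and $\rho=\epsilon/\kappa^3$. Fix $\Delta$ and a linear method with $a_z\le1$, and put $\Gamma=a_z/a_x$. Let $T(\epsilon)$ be its worst-case number of iterations to reach $\|\nabla\Phi_\rho(x_t)\|\le\epsilon$ from a warm start. For all small $\epsilon$, $T(\epsilon)=\infty$ if $\Gamma<\kappa/C_*$, and in every case
$$T(\epsilon)=\Omega\big(\kappa^7\Delta/(\Gamma\epsilon^3)\big).$$
For every $\Gamma\in[2^{13}\kappa,2^{13}\kappa^2]$, suitably tuned plain descent-ascent attains this order.

**Proposition 4.7 (Strong convexity needs no separation).** Let Assumption 4.1 hold, let $g(x,\cdot)$ be $\mu$-strongly convex with minimizer $y^*(x)$, and let $\rho\le c\kappa^{-4}$ for a small absolute $c$. Run plain descent-ascent with $a_x=a_y=a_z=a\le1$. From any start, $\|y_t-z_t\|\le2\rho\kappa$ for all large $t$. If this holds at $t=0$ and $\Phi(x_0)-\inf\Phi\le\Delta$, then
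$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2=O\Big(\frac\Delta{a\rho T}+\frac{\kappa^3+\kappa^5\|z_0-y^*(x_0)\|^2}{aT}+\rho^2\kappa^6\Big).$$

**Remark 4.8. (Both slow anchors are necessary.)** Consider (3.2) with comparable steps $A$ in the three blocks and $\gamma\asymp1$. The first term of $S$ forces the anchor of $x$ to move at relative rate $O(1/\kappa)$. If it moves at rate $\Theta(1/\kappa)$, the second term forces the same on the anchor of $y$. Dual smoothing lowers $a_z$, so it increases both $S$ and $\Lambda$.

**Remark 4.9. (The leading term of [1] is tight.)** The main theorem of [1] bounds the average of $\|\nabla_xf_\rho\|^2+\|\nabla_yf_\rho\|^2+\kappa\|\nabla_zf_\rho\|^2$, with leading term $O(\kappa/(a_z\rho T))$. By part (d), no linear method improves this term. Theorem 4.5 with $a_x=a_y=2^{-13}a_z/\kappa$ attains it without smoothing. At $a_z=1/16$ and $\rho=\epsilon/\kappa^3$, this gives $\Theta(\kappa^4\Delta/\epsilon^3)$ rounds. For the hypergradient at the iterates, the same ratios cost $\Theta(\kappa^6\Delta/\epsilon^3)$, whereas the ratios of [2] cost $\Theta(\kappa^5\Delta/\epsilon^3)$.

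**Remark 4.10. (Vanishing base step.)** The threshold $\theta_0$ depends on the method, while [1] scales every $A$ and $\beta$ by a factor $\eta$ that shrinks with $\epsilon$. For such families of smoothed rules, parts (a), (c) and (d) hold uniformly for small $\eta$, with $S$ replaced by its limit as $\eta\to0$. In this version the anchors start within $O(\rho\epsilon)$ of their variables instead of exactly at them.

**Remark 4.11. (Instability.)** The failure is also visible at solutions. If $S>C_*$ and $\rho$ is small, then for $f=x^2/2$ and $g=g_0$ a relatively open set of exact global solutions $(x,y,z)$ is linearly unstable.

Appendix A gives a proof sketch, and Appendices B–E give the full proofs.

## 5 Conclusion

Under the PL condition, the effective learning rates of a linear single-loop penalty method must satisfy $S\lesssim1$. From a warm start, plain descent-ascent already converges in this whole region, at the best rate that those learning rates allow. Smoothing moves the required separation into its anchors.

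Our upper bounds use exact gradients, so we make no claim about sample complexity. Our lower bounds cover warm starts and starts with $y_0=z_0$ separately. The case in which both hold at once remains open.

## Appendix A. Proof Sketch

**Lower bounds.** Suppose that $x$ drifts at a small speed $\xi$, while $y$ and $z$ follow minimizers that move at speeds $V_y|\xi|$ and $V_z|\xi|$. To first order, their lags give the balance
$$\Big(\frac1{a_x}+\frac{V_y^2}{a_y}-\frac{V_z^2}{a_z}\Big)\xi=-\rho\Phi'(x).$$
Strong convexity forces $V_y=V_z$. In (3.3) we can instead have $V_y=j$ and $V_z^2=j^2+k(1+j)$. Optimizing over $j$ makes the bracket negative when $S$ is large, and then $x$ moves uphill. Lemma B.2 constructs this motion exactly. Lemmas B.3 and B.4 steer the method onto it in finitely many steps.

**Upper bound.** We use the potential $F+(4\kappa/a_z)\sum_ba_b\|G^b\|^2$. In its increment the coupling between $x$ and $z$ cancels. The curvature in $x$ produces the first term of $S$, and the coupling between $x$ and $y$ produces the second.

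## Appendix B. Lemmas for the Lower Bounds

In Appendices B and C, let $\theta=\rho\epsilon$. Constants in $O(\cdot)$ may depend on $\kappa$ and the method, whereas $C$ denotes an absolute constant.

**Proof of Lemma 3.2.** The offset $o_t=b_t-p_t$ satisfies $o_0=0$ and $o_{t+1}=(1-\beta)(o_t+b_{t+1}-b_t)$. Eliminating it from (3.2) gives
$$K_b(\zeta)=\frac{A\,(1-(1-\beta)\zeta)}{1-(1-\beta)(1-A\gamma)\zeta}.$$
This yields requirements 1 and 2 and the formula for $a_b$. On a quadratic with curvature $\lambda\in(0,1]$ and minimizer $0$, we have $|b_{t+1}|\le(1-A\lambda)\max\{|b_t|,|p_t|\}$. Hence $\max\{|b_t|,|p_t|\}$ contracts by the factor $1-\beta A\lambda$. ∎

Call a smooth function $\psi(x,y)$ *harmless* if
$$\|\nabla^2\psi\|,\ \|\nabla^3\psi\|\le\tfrac18,\qquad|\psi|\le c_0w^2/16,\qquad\|\nabla\psi\|\le c_0|w|/8 .$$

**Lemma B.1.** For a suitable absolute $c_0$, the following holds. If $\psi$ is a sum of at most three harmless functions, then $g_0+\psi$ has $1$-Lipschitz gradient and Hessian and is $\mu$-PL in $y$. It has the same minimizers and minimum values in $y$ as $g_0$.

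*Proof.* We can write $|\Xi|^2/(2k)=|u|^2/(2k)+W(x+s,u/R,v)/(2m)$. Here $W$ is a fixed smooth function, periodic in its first argument and compactly supported in the others. Since $R,m\ge1$ and $j\le m$, a small absolute $c_0$ gives $\|\nabla^2g_0\|,\|\nabla^3g_0\|\le1/2$. This proves the smoothness claim.

Put $\tilde g=g_0/c_0$ and $e=s-jx$. Then
$$\tilde g+\frac{j^2x^2}{2m}=\frac{e^2}{2m}+\frac{|\Xi|^2}{2k}+\frac{\nu w^2}2 .$$
The right side vanishes at $y=(jx,0,6,0)$, so it equals $\tilde g-\tilde g^*$.

The Jacobian $\partial\Xi/\partial u$ is within $1/2$ of the identity, so $|\Xi|\le2k\|\nabla_u\tilde g\|$. Also $|\partial_s\Xi|\le R$, so $|e|/m\le|\partial_s\tilde g|+2R\|\nabla_u\tilde g\|$. Using $mR^2=k$ and $m\le k$,
$$\tilde g-\tilde g^*\le m|\partial_s\tilde g|^2+6k\|\nabla_u\tilde g\|^2+\tfrac12|\partial_w\tilde g|^2\le6k\|\nabla_y\tilde g\|^2 .$$

Finally, $g_0-g_0^*\ge c_0w^2/2$ and $\|\nabla_yg_0\|\ge c_0|w|$. Hence $|\psi|\le\frac12(g_0-g_0^*)$ and $\|\nabla_y\psi\|\le\frac12\|\nabla_yg_0\|$. The minimizers and minimum values are therefore unchanged, and
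$$g_0+\psi-g_0^*\le\frac{36k}{c_0}\|\nabla_y(g_0+\psi)\|^2=\frac\kappa2\|\nabla_y(g_0+\psi)\|^2.\qquad∎$$

A linear method acts on each coordinate separately. For a real or complex coordinate of block $b$ with increments $d\lambda^t$, call $-d\lambda^t/K_b(1/\lambda)$ its *matching gradient*. The *main coordinates* are $x$ and the coordinates $s,u$ of both copies.

For $b\in\{y,z\}$ choose $\iota_b\in\{0,1\}$. Take $v^b=0$ if $\iota_b=1$, and $|v^b|\ge6$ if $\iota_b=0$. Define
$$D=\frac1{a_x}+\frac{j^2+\iota_ykm}{a_y}-\frac{j^2+\iota_zkm}{a_z}.\tag{B.1}$$

**Lemma B.2 (Steady motion).** Let $D\ne0$, $f=2\epsilon x$ and $g=g_0$. For small $\theta$ there is a sequence of main coordinates with the following properties:

- $\bar x_t=\xi t$, where $\xi=-2\theta/D+O(\theta^2)$;
- each coordinate starts at $O(\theta)$ and has increments $d\lambda^t$, with $d=O(\theta)$ and $\lambda\in\{1,e^{im\xi}\}$;
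- along the sequence, the main components of $G$ equal the matching gradients, and the $v$-components vanish.

*Proof.* For small $\xi$ and constants $e_b\in\mathbb R$, $U_b\in\mathbb C$ to be chosen, set
$$\bar x_t=\xi t,\qquad\bar s^b_t=j\xi t+e_b,\qquad\vartheta^b_t=m\xi t+e_b,\qquad\bar u^b_t=\iota_b\big(U_be^{i\vartheta^b_t}-R\big).$$
If $|U_b|\le2R$, both cutoffs in (3.3) are locally constant at these points. Put $J_b=-\iota_bc_0R\operatorname{Im}(U_b)/k$. At copy $b$ we then have $\partial_vg_0=0$ and
$$\nabla_ug_0=\frac{c_0\iota_b}k(U_b-R)e^{i\vartheta_t^b},\qquad\partial_sg_0=\frac{c_0e_b}m+J_b,\qquad\partial_xg_0=-\frac{c_0j\bar s^b_t}m+J_b .$$

Let $\Psi_b(\omega)=(e^{i\omega}-1)/K_b(e^{-i\omega})=i\omega/a_b+O(\omega^2)$. The matching gradient for $u$ is $-\iota_b\Psi_b(m\xi)U_be^{i\vartheta^b_t}$. It equals $\nabla_ug_0$ if we choose
$$U_b=\frac R{1+k\Psi_b(m\xi)/c_0},\qquad\text{which gives}\quad J_b=\frac{\iota_bk\xi}{a_b}+O(\xi^2).$$

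The matching gradient for $s$ is $-j\xi/a_b$, so we define $e_b$ by $c_0e_b/m+J_b=-j\xi/a_b$. Then
$$\partial_xg_0=-c_0j^2\bar x_t/m+j^2\xi/a_b+mJ_b .$$
The first term is the same for both copies and cancels in $G^x$. The last condition, $G^x=-\xi/a_x$, becomes
$$2\theta+\frac\xi{a_x}+j^2\xi\Big(\frac1{a_y}-\frac1{a_z}\Big)+m(J_y-J_z)=0.\tag{B.2}$$
The left side is analytic in $\xi$ and equals $2\theta+D\xi+O(\xi^2)$. The inverse function theorem gives the solution. The size claims follow from $e_b=O(\xi)$ and $U_b=R+O(\xi)$. ∎

Fix an integer $n$ larger than the degrees of all $P_b$ and $Q_b$.

**Lemma B.3 (Launch).** Let $\bar b_t$ be one coordinate of the steady motion. There is a sequence of gradients under which (3.1), started at $0$, gives $b_t=\bar b_t$ for all $t\ge n$. These gradients are the matching ones for $t\ge n$. For $t<n$, the gradients and iterates are $O(\theta)$.

*Proof.* Let the increments of $\bar b_t$ be $d\lambda^t$, and drop the block index. Use the gradient series
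$$-Q(\zeta)\Big[\frac{d}{P(1/\lambda)(1-\lambda\zeta)}+d'\Big].$$
By (3.1), the increment series is $P(\zeta)$ times the same bracket. For $t\ge n$, the coefficients of these two series are $-d\lambda^t/K(1/\lambda)$ and $d\lambda^t$. Moreover $b_n=d'P(1)+O(\theta)$, where the last term does not depend on $d'$. Since $P(1)\ne0$ and $\bar b_n=O(\theta)$, some $d'=O(\theta)$ gives $b_n=\bar b_n$. ∎

For $b\in\{y,z\}$, let $\pi^b_t$ be the iterates of rule $b$ on $c_0\nu w^2/2$, started at $1$.

**Lemma B.4 (Clock).** There is $\nu\in[1,2]$ such that, for every $N$, some $\delta_N>0$ satisfies
$$|\pi^b_t|\ge10\delta_N,\qquad|\pi^b_t-\pi^{b'}_{t'}|\ge10\delta_N\qquad(t<N,\ t'\ne t,\ b,b'\in\{y,z\}).$$

*Proof.* Since $K_b(0)\ne0$, $\pi^b_t$ is a polynomial in $\nu$ of degree exactly $t$. So for all but countably many $\nu$, all these numbers are nonzero and those with different times are distinct. By requirement 3 they tend to $0$, so each of the finitely many relevant infima is positive. ∎

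## Appendix C. Proof of Theorem 4.4

For small $c$, the function (3.4) has $|\phi''|,|\phi'''|\le1/2$ and $\phi(0)-\inf\phi\le\Delta/2+10\epsilon\le\Delta$. Also $\Delta/(4\epsilon)\ge1$.

### C.1 Realizing the steady motion

Fix $j,\iota_y,\iota_z$ with $D\ne0$. Define a *planned run* as follows. The main coordinates follow Lemma B.3, the switches stay at $v^b=6(1-\iota_b)$, and the clocks are $w^b_t=w_0\pi^b_t$. Let $\mathbf p^b_t\in\mathbb R^6$ be the planned value of $(x_t,b_t)$, for $b\in\{y,z\}$.

Subtract from each planned gradient the gradient that $(2\epsilon x,g_0)$ produces at the planned point. By Lemmas B.2 and B.3, this defect is zero for $t\ge n$. For $t<n$ it is $O(\theta)$ and has only main components. Collect the $x$- and $y$-defects in $\mathbf d^y_t\in\mathbb R^6$. Collect the $z$-defect, with zero $x$-component, in $\mathbf d^z_t$. Define
$$\psi(\mathbf p)=\sum_{b\in\{y,z\}}\sum_{t<n}\chi\big(\|\mathbf p-\mathbf p^b_t\|/r\big)\,\langle\mathbf d^b_t,\mathbf p-\mathbf p^b_t\rangle .\tag{C.1}$$

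Take $r\le1/2$ and $w_0\ge r/\delta_n$. Each center in (C.1) is at distance at least $10r$ from every other planned point, because different times are separated by $w$ and the two copies by $v$. (If $\iota_y=\iota_z=0$, take $v^z=-6$; we never use $\iota_y=\iota_z=1$.) Hence the summands live on disjoint open balls of radius $5r$. The gradient $\nabla\psi$ equals the defect at each center and vanishes at all later planned points.

On those balls $|w|\ge5r$. For $0\le l\le3$, the $l$-th derivative of a summand is at most $C\|\mathbf d^b_t\|r^{1-l}$. So $\psi$ is harmless once every defect is at most a small absolute multiple of $r^2$. For small $\theta$ this holds with $r=M'\sqrt\theta$ and a large enough $M'$. Set $w_0=r/\delta_n$.

By Lemma B.1, $(f,g)=(\phi,g_0+\psi)$ is an instance with $\Phi_\rho=\Phi=\phi$, and $\|G_0\|=O(\sqrt\theta)$. By induction on $t$, the actual run equals the planned run as long as $x_t\ge-\Delta/(4\epsilon)$. We have $x_t=O(\theta)$ for $t<n$ and $x_t=\xi t$ afterwards. For small $\theta$, the sign of $\xi$ is opposite to that of $D$, and $|\xi|\le4\theta/|D|$. Therefore:

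- if $D<0$, then $\nabla\Phi(x_t)=2\epsilon$ for all $t$ and $\Phi(x_t)\to+\infty$;
- if $D>0$, then $\nabla\Phi(x_t)=2\epsilon$ for all $t\le D\Delta/(16\rho\epsilon^2)$.

### C.2 Parts (a), (c) and (d)

Put $c_1=k/\kappa=c_0/72$ and $C_*=4/c_1^2$.

**Part (a).** Take $\iota_y=0$, $\iota_z=1$ and $j=k\underline a/(2a_z)\le k-1$. Then
$$D\le\frac1{a_x}+\frac{j^2}{\underline a}-\frac{k(1+j)}{a_z}=\frac1{a_x}-\frac k{a_z}-\frac{k^2\underline a}{4a_z^2}\le\frac{1-S/C_*}{a_x}<0 .$$

**Part (c).** By (a) we may assume $S\le C_*$. If $a_y\ge a_z$, then $\Lambda\le(1+2C_*)/a_x$, and the choice $j=\iota_y=\iota_z=0$ gives $D=1/a_x$. If $a_y<a_z$, take $j=k-1$, $\iota_y=1$ and $\iota_z=0$. Then $D\ge1/a_x+k^2/a_y\ge c_1^2\Lambda/2$.

**Part (d).** Note that $\|\nabla f_\rho\|=\|G_t\|/\rho$. If $S>C_*$, apply (a) with $3\kappa\epsilon$ in place of $\epsilon$ and use (4.1), adjusting $\theta_0$ and $M$. Otherwise take $j=\iota_y=\iota_z=0$, so that $D=1/a_x\ge\kappa/(C_*a_z)$. On the planned run $G^x_t=2\theta$ for $t\ge n$. For $t<n$ and small $\theta$, we have $\|G_t\|\ge c_0|w^y_t|\ge10c_0r\ge2\theta$.

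### C.3 Part (b)

Use the parameters of part (a), and start from $x_0=0$ and $y_0=z_0=(0,0,0,w_0)$. We first move the switch of $y$ to $|v|\ge6$ while the main coordinates stay at $0$. When $x=s=u=0$, the only nonzero component of $\nabla g_0$ is the clock component, whatever the value of $v$.

Let $c_2>0$ be a small absolute constant. Feed the rule of $y$ the scalar gradients $-\theta\mathbf 1_{t=0}-c_2v_t$, starting from $v_0=0$. With $\tilde K(\zeta)=\zeta K_y(\zeta)/(1-\zeta)$, we get
$$\sum_tv_t\zeta^t=\frac{\theta\tilde K(\zeta)}{1-c_2\tilde K(\zeta)} .$$
Since $\tilde K(0)=0$ and $\tilde K(\zeta)\to+\infty$ as $\zeta\uparrow1$, this function has a pole in $(0,1)$. So $v_t$ is unbounded, and so are its partial sums.

Choose $n_1\ge1$ with $a_y|\theta+c_2\sum_{t<n_1}v_t|>6$, and set the gradients to zero from time $n_1$ on. The new sequence converges to $a_y(\theta+c_2\sum_{t<n_1}v_t)$. Hence there is $n_2\ge n_1$ with $|v_t|\ge6$ for all $t\ge n_2$.

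Let $L=\max\{1,\max_{t<n_1}|v_t|\}$, $w_0=L/\delta_{n_2+n}$ and $\Theta_N(w)=\sum_{t<N}\chi((w-w_0\pi^y_t)/L)$. Define
$$\psi_f=-\epsilon\big[2x\chi(x)\Theta_{n_2}(w)+v\chi(v)\Theta_1(w)\big],\qquad\psi_g=-\frac{c_2}2v^2\chi(v/L)\Theta_{n_1}(w).$$
Both vanish unless $|w|\ge5L$. For $0\le l\le3$, their $l$-th derivatives are at most $C\epsilon$ and $Cc_2L^{2-l}$ respectively. So for small $c$ and $c_2$, both are harmless and $\|\nabla_y\psi_f\|\le1$.

For $N\le n_2$, Lemma B.4 shows that $\Theta_N$ is the constant $\mathbf 1_{t<N}$ near $w_0\pi^y_t$. This has the following consequences for $f=\phi+\psi_f$ and $g=g_0+\psi_g$.

- The clock of $y$ is unaffected, and its switch follows the sequence $v_t$ above.
- The copy $z$ does not see $f$, and $\nabla\psi_g=0$ at $v=0$. So its clock is unaffected and its switch stays at $0$.
- For $t<n_2$, $\psi_f$ cancels $\phi'(0)$. So all main coordinates and their gradients stay at $0$.
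- From time $n_2$ on, neither perturbation contributes to the gradients.

Now run the plan of C.1 from time $n_2$, adding to $g$ the correction (C.1) at times $n_2\le t<n_2+n$ with $r=1/2$. Different times are again separated by $w$, and at these times the copies are separated by $v$. The defects are the same as in C.1, so the correction is harmless for $\theta\le\theta_0$, independently of $n_1$ and $n_2$.

For every $\rho'\in[0,1]$, the function $\rho'f+g$ equals $\rho'\phi+g_0$ plus three harmless functions. Lemma B.1 applies, and $\Phi_\rho=\Phi=\phi$ because $\psi_f=0$ at $w=0$. The run follows the plan, which proves (b). ∎

### C.4 Proofs of Remarks 4.10 and 4.11

**Remark 4.10.** For a smoothed rule with $A=\alpha\eta$ and $\beta=\alpha'\eta$, put $\varpi=(e^{i\eta\omega}-1)/\eta$. Then
$$\Psi_b(\eta\omega)=\varpi\Big[\frac1\alpha+\frac{\gamma(1-\alpha'\eta)}{\varpi+\alpha'}\Big].$$
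This is analytic in $(\omega,\eta)$ near $(0,0)$, and $\eta/a_b$ is analytic in $\eta$.

Choose $j,\iota_y,\iota_z$ as in C.2 from the limits of $a_b/\eta$, so that $\eta D$ has a nonzero limit. In the unknown $\xi/\eta$, the implicit function theorem solves (B.2) for all small $\eta$ and $\theta$ at once, with $\xi=-(2+o(1))\theta/D$.

Start on the steady motion with $w=0$. Give each coordinate with increments $d\lambda^t$ the anchor offset $o_0=(1-\beta)d/(\lambda-1+\beta)$. This is $O(\theta)$ uniformly in $\eta$, because $d=O(\eta\theta)$. Then $o_t=o_0\lambda^t$, and the steady motion solves the recursions in (3.2) from time $0$ on $(\phi,g_0)$, as long as $x_t\ge-\Delta/(4\epsilon)$. The arguments of C.2 apply with no launch. ∎

**Remark 4.11.** Use the $j$ of part (a). Linearize at a point with zero main coordinates, $w=0$, $|v^y|>5$ and $|v^z|<2$. Let $\mathcal H$ be the Hessian of $g_0(x,y)-g_0(x,z)$ in $(x,s^y,u^y,s^z,u^z)$. Its two lower-level blocks are invertible, and its kernel is spanned by $\mathbf n=(1,j,0,j,iRm)$.

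A mode proportional to $\lambda^t$ exists when $\det(\mathcal H+\mathcal E)=0$, where
$$\mathcal E=\rho\,\mathbf e_1\mathbf e_1^\top+(\lambda-1)\operatorname{diag}\big(K_x(1/\lambda)^{-1},\ K_y(1/\lambda)^{-1}I,\ -K_z(1/\lambda)^{-1}I\big).$$
To first order in $(\rho,\lambda-1)$, this determinant is a nonzero multiple of $\mathbf n^\top\mathcal E\mathbf n$, that is, of $\rho+D(\lambda-1)$. Since $D<0$, the implicit function theorem gives a root $\lambda=1-\rho/D+O(\rho^2)>1$. ∎

## Appendix D. Proofs of Theorem 4.5 and Corollary 4.6

**Lemma D.1.** Let $L$ be $\mu$-PL with $2$-Lipschitz gradient and Hessian, and suppose $L(y)-\inf L\le\mu^3/512$. Let $H$ be symmetric with $\|H\|\le2$ and $\|H-\nabla^2L(y)\|\le\mu/8$. Then every multiple $Y$ of $\nabla L(y)$ satisfies
$$Y^\top HY\ge\tfrac\mu2\|Y\|^2,\qquad\|HY\|^2\le4\,Y^\top HY .$$

*Proof.* Let $\bar y$ be a nearest minimizer. Its distance from $y$ is $d\le\mu/16$. Put $\bar H=\nabla^2L(\bar y)\succeq0$, so that $\|H-\bar H\|\le\mu/4$. Expanding the PL inequality at $\bar y$ along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. So the nonzero eigenvalues of $\bar H$ are at least $\mu$.

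By Taylor's theorem, $\|\nabla L(y)-\bar H(y-\bar y)\|\le d^2\le\|\nabla L(y)\|/16$. Hence the component of $Y$ in $\ker\bar H$ has norm at most $\|Y\|/16$, and
$$Y^\top HY\ge\big(1-\tfrac1{256}-\tfrac14\big)\mu\|Y\|^2\ge\tfrac\mu2\|Y\|^2 .$$
The eigenvalues of $H$ lie in $[-\mu/4,2]$, where $\lambda^2\le2\lambda+\mu$. Thus $\|HY\|^2\le2Y^\top HY+\mu\|Y\|^2\le4Y^\top HY$. ∎

**Proof of Theorem 4.5.** Note that $\kappa a_x\le Sa_z\le1/48$. Define
$$E_t=\sum_ba_b\|G^b_t\|^2,\qquad V_t=F(x_t,y_t,z_t)-\rho\inf\Phi_\rho+\frac{4\kappa}{a_z}E_t .$$
Write $h-h^*$ and $g-g^*$ for the gaps at $(x_t,y_t)$ and $(x_t,z_t)$. Then $F=\rho\Phi_\rho+(h-h^*)-(g-g^*)$ and $g-g^*\le\kappa E_t/(2a_z)$. Therefore
$$V_t\ge(h-h^*)+(g-g^*)+\frac{3\kappa}{a_z}E_t .\tag{D.1}$$
The warm start and the PL inequality for $h$ give $V_0\le6\rho\Delta\le\mu^3/512$. We claim that
$$V_t\le\mu^3/512\quad\Longrightarrow\quad V_{t+1}\le V_t-E_t/2 .$$

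*Step 1: curvature along the step.* Let $X,Y,Z$ be the three increments, so that $E_t=\|X\|^2/a_x+\|Y\|^2/a_y+\|Z\|^2/a_z$. By (D.1), both gaps are at most $\mu^3/512$ and the full step has length at most $\mu/8$. Averaging Hessians along the step, the changes of the gradients are
$$\delta G^x=AX+B_1Y-B_2Z,\qquad\delta G^y=B_1^\top X+H_1Y,\qquad\delta G^z=B_2^\top X+H_2Z,$$
with $\|A\|\le3$ and $\|B_l\|,\|H_l\|\le2$. Lemma D.1 applies to $(H_1,Y)$ and to $(H_2,Z)$. In particular,
$$q:=Y^\top H_1Y+Z^\top H_2Z\ge\tfrac\mu2\big(\|Y\|^2+\|Z\|^2\big).$$

*Step 2: the change of $E$.* The terms with $B_2$ cancel in the first-order part, leaving
$$E_{t+1}-E_t=-2X^\top AX-4X^\top B_1Y-2q+\sum_ba_b\|\delta G^b\|^2 .$$
By Lemma D.1 and the bounds on the rates,
$$a_x\|\delta G^x\|^2\le27a_x\|X\|^2+24\kappa a_xq\le\|X\|^2+\tfrac q2,\qquad a_y\|\delta G^y\|^2+a_z\|\delta G^z\|^2\le\|X\|^2+\tfrac q2 .$$
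Hence
$$E_{t+1}-E_t\le8\|X\|^2+8\|X\|\|Y\|-\tfrac\mu2\big(\|Y\|^2+\|Z\|^2\big).\tag{D.2}$$

*Step 3: the change of $V$.* Since $F$ is $3$-smooth and all rates are at most $1/16$, the change of $F$ is at most
$$-\frac{3\|X\|^2}{4a_x}-\frac{3\|Y\|^2}{4a_y}+\frac{5\|Z\|^2}{4a_z}.$$
Add $4\kappa/a_z$ times (D.2), and use
$$\frac{32\kappa}{a_z}\|X\|\|Y\|\le\frac{1024\kappa^2\underline a}{a_z^2}\|X\|^2+\Big(\frac1{4a_y}+\frac1{4a_z}\Big)\|Y\|^2 .$$
This yields
$$V_{t+1}-V_t\le-\Big(\frac34-1024S\Big)\frac{\|X\|^2}{a_x}-\frac{\|Y\|^2}{2a_y}-\frac{3\|Z\|^2}{4a_z}\le-\frac{E_t}2,$$
which proves the claim.

By induction and $V_t\ge0$, we get $\sum_tE_t\le2V_0\le12\rho\Delta$. Finally, (4.1) and Cauchy–Schwarz give $\rho^2\|\nabla\Phi_\rho(x_t)\|^2\le4\Lambda E_t$. ∎

**Proof of Corollary 4.6.** If $S>C_*$, which includes the case $\Gamma<\kappa/C_*$, Theorem 4.4(a) gives $T(\epsilon)=\infty$. Otherwise $\underline a\le C_*\Gamma a_z/\kappa^2$. Then $\Lambda\ge\kappa^2/\underline a\ge\kappa^4/(C_*\Gamma)$, and Theorem 4.4(c) gives the lower bound.

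For the upper bound, take $a_z=1/16$, $a_x=a_z/\Gamma$ and $a_y=2^{-13}\Gamma a_z/\kappa^2$. Then $S\le2^{-12}$ and $\Lambda=O(\kappa^4/\Gamma)$, and Theorem 4.5 applies once $\epsilon\Delta\le2^{-12}$. ∎

## Appendix E. Proof of Proposition 4.7

Let $\lambda^*(x)=-(\nabla^2_{yy}g)^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Implicit differentiation gives $\nabla\Phi=\nabla_xf+\nabla^2_{xy}g\,\lambda^*$ and $\|\lambda^*\|\le\kappa$. The map $y^*$ is $\kappa$-Lipschitz, and $\lambda^*$ and $\nabla\Phi$ are $C\kappa^3$-Lipschitz for an absolute $C$ (see [24]).

Put $\lambda_t=(y_t-z_t)/\rho$. Let $H_t$ and $B_t$ be the averages of $\nabla^2_{yy}g(x_t,\cdot)$ and $\nabla^2_{xy}g(x_t,\cdot)$ over the segment $[z_t,y_t]$. Then
$$\lambda_{t+1}=(I-aH_t)\lambda_t-a\nabla_yf(x_t,y_t),\qquad G^x_t/\rho=\nabla_xf(x_t,y_t)+B_t\lambda_t .$$
Hence $\|\lambda_{t+1}\|\le(1-a\mu)\|\lambda_t\|+a$. So the bound $\|\lambda_t\|\le2\kappa$ is eventually reached and then preserved. Assume it holds at $t=0$.

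Define $e_t=\|z_t-y^*(x_t)\|$ and $\tilde e_t=e_t+2\rho\kappa$. Also let $d_t=\|\lambda_t-\lambda^*(x_t)\|$, $X_t=\|x_{t+1}-x_t\|$ and $r_t=\|G^x_t/\rho-\nabla\Phi(x_t)\|$. The segment $[z_t,y_t]$ lies within $\tilde e_t$ of $y^*(x_t)$. Therefore
$$e_{t+1}\le(1-a\mu)e_t+\kappa X_t,\qquad d_{t+1}\le(1-a\mu)d_t+2a\kappa\tilde e_t+C\kappa^3X_t,\qquad r_t\le d_t+2\kappa\tilde e_t .$$

Write $|\cdot|$ for the $\ell^2$ norm over $t<T$. Unrolling the recursions, with Young's convolution inequality and $d_0\le3\kappa$, gives an absolute $C'$ such that
$$|r|\le C'\kappa^4|X|/a+C'\mathcal R,\qquad\mathcal R=\rho\kappa^3\sqrt T+\sqrt{\kappa/a}\,(\kappa+\kappa^2e_0).$$
We have $|X|\le a\rho(|\nabla\Phi|+|r|)$, and $C'\rho\kappa^4\le1/3$ for small $c$. Hence $|r|\le\frac12|\nabla\Phi|+\frac32C'\mathcal R$.

Since $a\rho\le1/(C\kappa^3)$, the descent lemma gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac{a\rho}2\big(\|\nabla\Phi(x_t)\|^2-r_t^2\big).$$
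Summing yields $|\nabla\Phi|\le\sqrt{2\Delta/(a\rho)}+|r|$. Thus $|\nabla\Phi|\le2\sqrt{2\Delta/(a\rho)}+3C'\mathcal R$. Squaring and dividing by $T$ completes the proof. ∎
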